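# A Short Regret Analysis for Contextual Combinatorial Semi-bandits with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual combinatorial semi-bandit, a learner repeatedly sees a context, plays a feasible set of at most $m$ out of $A$ arms, and observes the rewards of those arms. Qin and Zhang proved that their algorithm SquareCB.Comb, given a regression oracle with square-loss regret $R$, has expected regret $\widetilde O(\sqrt{ATR})$ over $T$ rounds. For a finite reward class $\mathcal F$, this gives the minimax rate $\widetilde O(\sqrt{mAT\log|\mathcal F|})$. We give an elementary one-page proof of this theorem, for both modes of the unchanged algorithm and with explicit constants. The main simplification concerns the mode that uses a linear optimization oracle. Each of its updates multiplies the product of the smoothed arm marginals by at least $5/4$. One chain of inequalities then bounds the number of updates, the mass they assign, and their estimated regret.

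## 1 Introduction

Contextual combinatorial semi-bandits (CCSB) model repeated decisions that consist of several parts, each returning its own feedback. A recommender displays several items and learns which were clicked. A driver chooses a route and learns the cost of each road on it. In both cases the rewards depend on side information that is available before the decision.

Qin and Zhang (2026a) studied this problem when the mean rewards belong to an arbitrary known class. Their algorithm, SquareCB.Comb, converts the predictions of a regression oracle into a distribution over actions in one of two ways. Mode 1 solves a log-barrier program over the arm marginals. Mode 2 builds a sparse distribution by repeated linear optimization. Their main theorem bounds the regret of both modes, and most of its proof concerns Mode 2.

**Our contributions.** We prove that theorem (Theorem 1 below) from a single lemma, without using any external result.

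- *Convergence of Mode 2.* Its step size makes the relative increments of the smoothed marginals sum to exactly $1/4$. The product of these marginals therefore grows geometrically, which bounds the number of updates from above. The same identity, inserted into the update test, bounds that number from below by the mass and estimated regret accumulated so far. Comparing the two bounds, in Eq. (5), is the whole convergence analysis.
- *One regret calculation.* Both modes satisfy the same inequality, with different constants. Applying AM–GM once per arm turns it into the regret bound.

Table 1 compares the two proofs. To make the minimax statement complete, the appendices also give the standard arguments for the lower bound and for the finite-class oracle.

*Table 1: The two proofs of Theorem 1. Here $L=\log(1+A\gamma^2)$, where $\gamma$ is the exploration parameter.*

| | Qin and Zhang (2026a) | This paper |
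|---|---|---|
| Auxiliary statements | 7 lemmas, 6 propositions | 1 lemma |
| Auxiliary objects | A decision-estimation coefficient, two coverage functions with surrogate objectives, a path-dependent potential | The product of the smoothed marginals |
| Regret calculation | One for each mode | One for both modes |
| Mode 2 updates per round | Fewer than $32AL$ | At most $5AL$ |

## 2 Related Work

**CCSB with general function approximation.** The algorithm and the results reproved here are due to Qin and Zhang (2026a), whose proof is the only earlier one we know. For Mode 2 they adapt a potential argument of Qin and Zhang (2026b). The potential combines estimated regret with coverage terms accumulated along the run, and a dilution-stability property shows that it decreases. The logarithm of our product occurs in their proof as an upper bound on the accumulated coverage. We bound the growth of the product directly, which removes both the potential and the stability property.

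Yin, Qin and Zhang (2026) later obtained a first-order bound that recovers the finite-class rate. It concerns a different algorithm with a weighted log-loss oracle, and does not imply Theorem 1.

**Log-barrier exploration.** Foster and Rakhlin (2020) reduced contextual bandits to online regression by charging each round's regret to squared prediction error through AM–GM. Foster et al. (2020) gave the log-barrier formulation, and Levy et al. (2023) used it over occupancy measures. Our treatment of Mode 1 and our final summation condense this argument, as used by Qin and Zhang (2026a). We claim no new idea in those steps.

**Computing exploration distributions.** Agarwal et al. (2014) analyzed coordinate descent using a potential built from log-marginals and estimated regret, and Krishnamurthy et al. (2016) extended the method to semi-bandits. The left side of our Eq. (5) is the analogue of a quantity that Agarwal et al. control by rescaling. Counting iterations by the growth of a determinant is also classical. It is used for rounding polytopes (Khachiyan, 1996) and for barycentric spanners (Awerbuch and Kleinberg, 2008; Zhu et al., 2022). Our product is a diagonal instance of that idea.

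## 3 Preliminaries

**Basic notations.** Logarithms are natural. We identify $s\in\{0,1\}^A$ with the set $\{a:s(a)=1\}$ and write $\delta_s$ for the point mass at $s$. A distribution $p$ over such sets has marginal vector $\bar p=\mathbb E_{s\sim p}[s]$. The symbol $\widetilde O$ hides logarithmic factors.

**Contextual combinatorial semi-bandits.** The learner knows a nonempty action set $\mathcal S\subseteq\{0,1\}^A$ and a class $\mathcal F$ of functions $f:\mathcal X\times[A]\to[0,1]$. Every arm lies in some action. Any other arm can be deleted, and must be for the objective of Mode 1 to be finite.

**Assumption 1 (Realizability).** The mean reward function $f^\star$ belongs to $\mathcal F$.

**Assumption 2 (Action size).** Each action contains at most $m$ arms.

**Interaction protocol.** In round $t$, the learner sees a context $x_t$, which may be chosen adaptively. It plays $s_t\in\mathcal S$ and observes $r_t(a)\in[0,1]$ for $a\in s_t$. Let $\mathcal H_t$ be the information available just before $s_t$ is drawn. Given $\mathcal H_t$, the action $s_t$ is independent of $r_t$, and $r_t(a)$ has mean $f^\star(x_t,a)$. Rewards of different arms may be dependent. The regret is

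$$
\mathrm{Regret}(T)=\sum_{t=1}^T\max_{s\in\mathcal S}\langle f^\star(x_t,\cdot),s-s_t\rangle .
$$

**Batch-mode online regression oracle.** Before each round, an oracle supplies a $[0,1]$-valued predictor $\hat f_t$ based on past observations. It has regret bound $R=\mathrm{Reg}_{\mathrm{batch}}(T)$ if, for all $f\in\mathcal F$,

$$
\sum_{t=1}^T\sum_{a\in s_t}\Big[(\hat f_t(x_t,a)-r_t(a))^2-(f(x_t,a)-r_t(a))^2\Big]\le R. \tag{1}
$$

We use (1) only in expectation and only for $f=f^\star$.

**Assumption 3 (Finite-class oracle).** We have $2\le|\mathcal F|<\infty$, and (1) holds with $R=c\,m\log|\mathcal F|$ for an absolute constant $c$.

Exponential weighting achieves $c=2$; see Appendix B.

## 4 The SquareCB.Comb Algorithm

We restate Algorithms 1 and 2 of Qin and Zhang (2026a). Fix $\gamma>0$. In round $t$, the learner sets $g=\hat f_t(x_t,\cdot)$, computes a distribution $p$ on $\mathcal S$ by one of the following rules, and draws $s_t\sim p$.

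**Mode 1: using a sampling oracle.** Take any $p$ whose marginal vector satisfies

$$
\bar p=\operatorname*{argmax}_{v\in\operatorname{conv}(\mathcal S)}\ \langle g,v\rangle+\frac1\gamma\sum_a\log v(a). \tag{2}
$$

In this mode we put $\eta=0$.

**Mode 2: using a linear optimization oracle.** Put $\eta=1/(A\gamma^2)$ and $L=\log(1+1/\eta)$.

1. Find $\hat s\in\operatorname{argmax}_{s\in\mathcal S}\langle g,s\rangle$. Let $q$ be the zero measure on $\mathcal S$, and let $w(a)=\eta$ for every arm.
2. With one oracle call, find $s\in\mathcal S$ maximizing
$$V(s)=\gamma\langle g,s-\hat s\rangle+\sum_{a\in s}\frac1{w(a)}.$$
3. If $V(s)\le 8AL$, return $p=q+(1-\|q\|_1)\delta_{\hat s}$.
4. Otherwise, define $\Delta>0$ by
$$\sum_{a\in s}\frac{\Delta}{w(a)}=\frac14. \tag{3}$$
Add $\Delta\delta_s$ to $q$, add $\Delta s$ to $w$, and go to Step 2.

In Step 4 the set $s$ is nonempty, because $V(s)>0\ge\langle g,s-\hat s\rangle$. Throughout, $w(a)=\eta+\sum_{s\ni a}q(s)$ is the smoothed marginal of arm $a$. In the original notation, $\eta=\varepsilon/A$ with $\varepsilon=\gamma^{-2}$, and our test is the original test multiplied by $\gamma$.

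### 4.1 Regret Analysis of SquareCB.Comb

Let $C=2$ in Mode 1 and $C=2+10\log(1+A\gamma^2)$ in Mode 2.

**Theorem 1 (Total regret bound).** *Under Assumption 1 and the oracle bound (1), for every $\gamma>0$ and in either mode,*

$$
\mathbb E[\mathrm{Regret}(T)]\le\frac{CAT}{\gamma}+\frac{\gamma R}{4}.
$$

*In particular, if $R\ge1$ and $\gamma=\sqrt{AT/R}$, then $C\le2+10\log(1+A^2T)$ and*

$$
\mathbb E[\mathrm{Regret}(T)]\le\Big(C+\frac14\Big)\sqrt{ATR}=\widetilde O\big(\sqrt{ATR}\big).
$$

Substituting $R=c\,m\log|\mathcal F|$ into the first bound gives the finite-class rate.

**Corollary 2.** *Under Assumptions 1–3, the choice $\gamma=\sqrt{AT/(m\log|\mathcal F|)}$ gives*

$$
\mathbb E[\mathrm{Regret}(T)]\le\Big(C+\frac c4\Big)\sqrt{mAT\log|\mathcal F|}=\widetilde O\big(\sqrt{mAT\log|\mathcal F|}\big).
$$

### 4.2 Proof of Theorem 1

**Lemma 3.** *Mode 2 stops after at most $5AL$ updates and returns a probability distribution. In both modes, $\bar p(a)+\eta>0$ for every arm, and every $s\in\mathcal S$ satisfies*

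$$
\gamma\langle g,s-\bar p\rangle+\sum_{a\in s}\frac1{\bar p(a)+\eta}\le D, \tag{4}
$$

*where $D=A$ in Mode 1 and $D=10AL$ in Mode 2.*

*Proof for Mode 1.* The objective in (2) is finite at the average of all actions, so its maximizer has positive coordinates. Its derivative at $\bar p$ in the direction $s-\bar p$ is nonpositive. Thus

$$
\gamma\langle g,s-\bar p\rangle+\sum_a\frac{s(a)-\bar p(a)}{\bar p(a)}\le0,
$$

which is (4).

*Proof for Mode 2.* Consider the state after any number $k$ of updates. Write

$$
\mu=\sum_sq(s),\qquad \rho=\sum_sq(s)\langle g,\hat s-s\rangle\ge0
$$

for the mass and the estimated regret of $q$. We use (3) twice.

First, multiplying the update condition $V(s)>8AL$ by $4\Delta$ gives

$$
4\gamma\Delta\langle g,\hat s-s\rangle+32AL\Delta<1.
$$

So each update increases $4\gamma\rho+32AL\mu$, initially zero, by less than $1$.

Second, each update multiplies $\prod_a w(a)$ by

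$$
\prod_{a\in s}\Big(1+\frac{\Delta}{w(a)}\Big)\ge1+\sum_{a\in s}\frac{\Delta}{w(a)}=\frac54>e^{1/5}.
$$

The product $\prod_a w(a)$ starts at $\eta^A$ and is now at most $(\eta+\mu)^A$. Together, these two facts give

$$
4\gamma\rho+32AL\mu\ \le\ k\ \le\ 5A\log\Big(1+\frac\mu\eta\Big)\ \le\ 5AL\max\{1,\mu\}. \tag{5}
$$

For $\mu>1$, the last step is Bernoulli's inequality $1+\mu/\eta\le(1+1/\eta)^\mu$.

Since $32>5$, the two ends of (5) force $\mu<1$. Hence $k\le5AL$ and $\gamma\rho\le\frac54AL$. The procedure therefore stops, and its output is a probability distribution.

Placing the remaining mass on $\hat s$ gives $\langle g,\hat s-\bar p\rangle=\rho$ and $\bar p(a)+\eta\ge w(a)$. At termination, $V(s)\le8AL$ for every $s\in\mathcal S$. The left side of (4) is thus at most $V(s)+\gamma\rho\le10AL$. ∎

*Proof of Theorem 1.* Fix a round $t$, and let $s$ be an optimal action for $g^\star=f^\star(x_t,\cdot)$. Put $h=g^\star-g\in[-1,1]^A$ and $u(a)=\bar p(a)+\eta$. Since $(s(a)-\bar p(a))^2\le s(a)+\bar p(a)\le s(a)+u(a)$, AM–GM gives

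$$
(s(a)-\bar p(a))\,h(a)\le\frac{s(a)+u(a)}{\gamma\,u(a)}+\frac\gamma4\,u(a)h(a)^2 .
$$

Sum over the arms, add $\langle g,s-\bar p\rangle$, and apply (4):

$$
\langle g^\star,s-\bar p\rangle\le\frac{D+A}{\gamma}+\frac{\gamma A\eta}{4}+\frac\gamma4\sum_a\bar p(a)h(a)^2 . \tag{6}
$$

The term $\gamma A\eta/4$ is $0$ in Mode 1 and $1/(4\gamma)$ in Mode 2. In both modes, the first two terms on the right therefore total at most $CA/\gamma$.

Given $\mathcal H_t$, the left side of (6) is the expected regret of round $t$. Also, $r_t$ has conditional mean $g^\star$ and is conditionally independent of $s_t$, so

$$
\sum_a\bar p(a)h(a)^2=\mathbb E\Big[\sum_{a\in s_t}\big[(g(a)-r_t(a))^2-(g^\star(a)-r_t(a))^2\big]\ \Big|\ \mathcal H_t\Big].
$$

By (1) with $f=f^\star$, the sum of these quantities over $t$ has expectation at most $R$. Summing (6) over $t$ and taking expectations proves the first bound. The second follows by substituting $\gamma$. ∎

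**Computational cost.** Lemma 3 also gives the efficiency of Mode 2. Each round makes at most $5AL+2$ linear optimization calls and samples from at most $5AL+1$ actions.

## 5 Lower Bound

The following is the matching lower bound of Qin and Zhang (2026a), with an explicit constant.

**Theorem 4 (Lower bound for finite classes).** *Let $K=A/m\ge2$ be an integer, let $N\ge K$, and put $M=\lfloor\log_KN\rfloor$. Suppose that $\tau=T/M$ is an integer with $\tau\ge16K$. There are an action set satisfying Assumption 2 and a class with $|\mathcal F|\le N$ such that every algorithm, in some realizable environment, has*

$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac1{32}\sqrt{\frac{mAT\log N}{\log K}}.
$$

The proof, in Appendix A, presents $M$ independent $K$-armed bandit problems in succession, with rewards scaled by $m$.

**Minimax optimality.** Corollary 2 and Theorem 4 differ only by logarithmic factors. In the range covered by Theorem 4, the minimax regret over classes of size at most $N$ is therefore $\sqrt{mAT\log N}$ up to such factors, and both modes attain it.

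## Appendix A: Proof of the Lower Bound

Up to the choice of means, the construction is that of Qin and Zhang (2026a), which builds on Kveton et al. (2015) and Agarwal et al. (2012). The change-of-measure argument is that of Auer et al. (2002).

**The construction.** Partition the arms into $K$ sets of size $m$, and let these be the actions. Divide time into $M$ blocks of length $\tau$, and show context $i$ throughout block $i$. Put $\beta=\sqrt{K/(32\tau)}\le1/4$.

Each $\theta\in[K]^M$ defines an environment. In every round, each action receives an independent Bernoulli reward shared by all its arms. In block $i$, its mean is $1/2+\beta$ for action $\theta_i$ and $1/2$ for the others. The mean functions form a class of size $K^M\le N$.

**Regret in one block.** Fix $i$ and all coordinates of $\theta$ except $\theta_i$. Let $P_j$ be the law of the history through block $i$ when $\theta_i=j$. Let $P_0$ be its law when all means in block $i$ are $1/2$. Let $n_j$ count the plays of action $j$ in that block. The chain rule for relative entropy gives

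$$
\mathrm{KL}(P_0\,\|\,P_j)=-\tfrac12\log(1-4\beta^2)\,\mathbb E_0n_j\le4\beta^2\,\mathbb E_0n_j .
$$

Since $0\le n_j\le\tau$, Pinsker's inequality yields $\mathbb E_jn_j\le\mathbb E_0n_j+\tau\beta\sqrt{2\,\mathbb E_0n_j}$. Average over $j$, using $\sum_jn_j=\tau$ and the concavity of the square root:

$$
\frac1K\sum_{j=1}^K\mathbb E_jn_j\le\frac\tau K+\tau\beta\sqrt{\frac{2\tau}K}\le\frac{3\tau}4 .
$$

The regret in block $i$ is $m\beta(\tau-n_{\theta_i})$. Its expectation, averaged over $\theta_i$, is therefore at least $m\beta\tau/4$.

**Summing over blocks.** For uniformly random $\theta$, the expected total regret is at least $m\beta T/4=\sqrt{mATM/512}$. Some fixed $\theta$ has at least this expected regret. Since $M\ge\frac12\log_KN$, Theorem 4 follows. ∎

## Appendix B: A Batch-mode Oracle for Finite Classes

We use the following result (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2 and Proposition 3.1). Suppose that predictions lie in a convex set and that $e^{-\alpha\ell_t}$ is concave for every loss $\ell_t$. Then the exponentially weighted average of $N$ experts, with learning rate $\alpha$, has regret at most $(\log N)/\alpha$.

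Take the experts $f(x_t,\cdot)$ for $f\in\mathcal F$, and the losses $\ell_t(v)=\sum_{a\in s_t}(v(a)-r_t(a))^2$ on $[0,1]^A$. The Hessian of $z\mapsto e^{-\alpha\|z\|^2}$ is

$$
2\alpha e^{-\alpha\|z\|^2}(2\alpha zz^\top-I),
$$

which is negative semidefinite when $2\alpha\|z\|^2\le1$. By Assumption 2, the vector $z=(v(a)-r_t(a))_{a\in s_t}$ has $\|z\|^2\le m$. We may thus take $\alpha=1/(2m)$, and (1) holds with $R=2m\log|\mathcal F|$.
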